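# The minimal dimension of distributed optimisation dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A problem with $n$ variables, $m$ equality constraints and $p$ inequality constraints is solved by primal-dual dynamics of dimension $n+m+p$, whereas centralised primal dynamics need only dimension $n$. We determine how much of this saving survives when each state equation sees the cost only within $r$ hops. For affine constraints on any network, the least number of auxiliary states is a linear-algebraic invariant, up to a constant factor in $r$. For nonlinear problems on locally tree-like networks, it is asymptotically the number of Lagrange multipliers from which the others follow by back-substitution. Consequently, for almost every sparsity pattern of suitable bounded degrees, every nonlinear dynamics of any fixed radius needs dimension $n+(1-\varepsilon)(m+p)$.

## I. Introduction

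Primal-dual dynamics are the standard continuous-time method for constrained optimisation over networks. They attach a state to each constraint, and each state equation involves only neighbouring data.

Ferguson, Ahmed, Machado, Cucuzzella and Scherpen [1] proposed switched dynamics that dispense with the multipliers, reducing the dimension from $n+m+p$ to $n$. Their vector fields contain a matrix inverse and an annihilator of the constraint Jacobian, both generally dense. They leave a distributed version as future work. This raises a basic question: can a distributed dynamics do without the multipliers, and if not, how many states must replace them?

Existing results treat restricted architectures. For consensus optimisation, Shi, Proutiere and Johansson [2] found obstructions to memoryless laws. Sundararajan, Van Scoy and Lessard [3] showed that linear, homogeneous, one-hop algorithms need more than one state per agent. Sparsity can be used to reduce the number of multiplier copies [4], and feedback-linearising designs can be distributed by singular perturbation [5]. The lower bounds of [6] count communication rounds and oracle calls rather than states.

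In economics, prices are known to form a message space of minimal dimension [7], [8]. There, each equation sees the data of a single agent. Overlapping views change the problem, since many multipliers can then be recomputed instead of stored. In the related theory of local certification, a larger radius yields savings on trees and grids [9], and on general graphs once the radius is logarithmic [10].

In this paper, we prove lower bounds for arbitrary nonlinear dynamics with overlapping views, and we construct dynamics that match them.

*Notation:* $B(o,r)$ is the ball of radius $r$ about a vertex $o$ in the graph distance $d$. A vector is *$r$-local* if it is supported in such a ball. Standard basis vectors are denoted by $e_j$. The $j$th column of $A$ is $a_j$, and $A_S$ consists of the rows indexed by $S$. For a set $U$ of rows, $N(U)$ is the set of columns with a nonzero entry in $U$.

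## II. Background and Problem Statement

We consider
$$
\min_{z\in\mathbb R^n} f(z)+c^\top z\quad\text{s.t.}\quad g_i(z)=0\ \ (i\le m),\qquad g_i(z)\le0\ \ (m<i\le m+p), \tag{1}
$$
where $f$ and the $g_i$ are $C^2$ and need not be convex. The coefficient $c_j$ is private to variable $j$. The *network* $G$ is the bipartite graph joining constraint $i$ to variable $j$ when $g_i$ depends on $z_j$. Its degrees are at most $\Delta$, where $\Delta\ge2$.

### A. Regular solutions

**Assumption 1.** For $c=0$, the point $z^\star$ is a KKT point with linearly independent active gradients and strict complementarity. The Hessian of the Lagrangian is positive definite on the kernel of the active Jacobian.

Let $I$ be the set of active constraints, including the equalities. Put $q=|I|$, $A(z)=\partial g_I/\partial z$ and $A=A(z^\star)$. By the implicit function theorem, there is a locally unique $C^1$ branch $(z^\star(c),\lambda^\star(c))$ of KKT pairs for small $c$, with active set $I$.

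### B. Local dynamics

**Definition 2.** An *$r$-local solver with $s$ auxiliary states* is a system
$$\dot\xi=F(\xi,c),\qquad \xi=(z,w)\in\mathbb R^n\times\mathbb R^s,$$
with $F$ locally Lipschitz on the product of an open set and an open box about $c=0$, such that:

1. each component $F_k$ depends on $c$ only through its entries in some ball $B(o_k,r)$;
2. there is a Lipschitz branch of equilibria $\xi^\star(c)=(z^\star(c),w^\star(c))$;
3. for some $\delta,K,\alpha>0$, every solution with $|\xi(0)-\xi^\star(c)|\le\delta$ exists for all $t\ge0$ and satisfies
$$|z(t)-z^\star(c)|\le Ke^{-\alpha t}|\xi(0)-\xi^\star(c)|.$$

The least possible $s$ is denoted by $s_r$.

**Remark 3.** The designer may know $f$, $g$ and the whole network, and every equation may read every state. Conditions 2 and 3 hold for a $C^1$ system whose equilibrium is optimal and has a Hurwitz Jacobian. A switched system is covered whenever the subsystem that it runs near the solution satisfies the definition. Condition 3 excludes methods that need a cost-dependent initialisation, such as [11].

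### C. Two invariants of the constraints

**Definition 4.** Let $\sigma_r(A)$ be the minimum of $\dim AC$ over all subspaces $C\supseteq\ker A$ that are spanned by $r$-local vectors.

This is a graph-local version of the outer dimension of Paturi and Pudlák [12]. It vanishes exactly when $\ker A$ is spanned by $r$-local vectors.

**Definition 5.** A set $S\subseteq I$ is a *tearing set of depth $D$* if $I\setminus S$ can be divided into at most $D$ ordered levels with the following property. Each $i\notin S$ has a *pivot* column $j(i)$ such that $A_{i,j(i)}\ne0$ and all other nonzero entries of that column lie in $S$ or in lower levels. The least size of such a set is $\tau_D(A)$.

Given the multipliers in $S$, the stationarity equations of the pivots yield all the others in $D$ rounds of back-substitution. The name comes from the classical technique for sparse equations [13].

### D. Problem statement, approach, and contributions

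Our objective is to determine $s_r$. We first extract a locally spanned subspace from an arbitrary solver. A conservation argument shows that its image under $A$ has few local generators. A division algorithm then turns these generators into a tearing set.

The main contributions are:

- On every network, $s_r\ge\sigma_r$. For affine constraints, $s_{4r+4}\le\sigma_r$.
- On locally tree-like networks, $s_r$ is asymptotically the tearing number. No nonlinear encoding of the multipliers improves on storing a subset of them.
- For random problems of bounded degree, $s_r\ge(1-\varepsilon)(m+p)$, even for $r$ of order $\log\log n$. In contrast, $O(m/r)$ auxiliary states suffice for linear equalities on planar networks of bounded degree.

## III. Optimisation Dynamics

### A. Dynamics for linear constraints

Consider the constraints $Az=b$, and write $\varphi(z)=f(z)+c^\top z$. Let $M$ be positive semidefinite with range $C$, and let $B\in\mathbb R^{s\times n}$ satisfy
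$$BC=\mathbb R^s,\qquad C\cap\ker B=\ker A. \tag{2}$$
For a gain $\gamma>0$, define
$$
v=M(\nabla\varphi(z)+B^\top w),\qquad \dot z=-v-A^\top(Az-b),\qquad \dot w=-\gamma Bv. \tag{3}
$$
For $s=0$, this is a tangential gradient term plus a constraint correction, as in [1]. In general, the fast state $w$ enforces the constraints that $M$ does not; compare [5].

**Proposition 6.** *Suppose that $\varphi$ has bounded Hessian and is radially unbounded on $\{Az=b\}$. For large $\gamma$, every solution of (3) is bounded and $z(t)$ approaches the KKT set. If $\varphi$ is quadratic with Hessian positive definite on $\ker A$, the system matrix is Hurwitz for large $\gamma$.*

*Proof.* By (2), $H=BMB^\top$ is positive definite, and
$$P=M-MB^\top H^{-1}BM$$
is positive semidefinite with range $C\cap\ker B=\ker A$. Put $x=Az-b$ and $e=Bv=BM\nabla\varphi+Hw$, so that $v=P\nabla\varphi+MB^\top H^{-1}e$.

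Let $\hat z$ be the orthogonal projection of $z$ onto the feasible set. Let $\Pi$ be the orthogonal projector onto $\ker A$, and put $u=\Pi\nabla\varphi(\hat z)$. Then
$$
\begin{aligned}
\dot{\hat z}&=-P\nabla\varphi(z)-\Pi MB^\top H^{-1}e,\\
\dot x&=-AA^\top x-AMB^\top H^{-1}e,\\
\dot e&=-\gamma He+BM\nabla^2\varphi(z)\dot z.
\end{aligned}
$$
Here $P\nabla\varphi(z)=Pu+O(|x|)$ and $|\dot z|=O(|u|+|x|+|e|)$. Young's inequality gives $\alpha_1,\alpha_2>0$, independent of $\gamma$, with
$$
\begin{aligned}
\tfrac{d}{dt}\varphi(\hat z)&\le-\alpha_1|u|^2+\alpha_2(|x|^2+|e|^2),\\
\tfrac{d}{dt}|x|^2&\le-\alpha_1|x|^2+\alpha_2|e|^2,\\
\tfrac{d}{dt}|e|^2&\le-(\alpha_1\gamma-\alpha_2)|e|^2+\tfrac{\alpha_1}2(|u|^2+|x|^2).
\end{aligned}
$$
The function $\varphi(\hat z)+(1+\alpha_2/\alpha_1)|x|^2+|e|^2$ is radially unbounded in $(z,w)$. For large $\gamma$, its derivative is at most $-\frac{\alpha_1}{2}(|u|^2+|x|^2+|e|^2)$. LaSalle's principle gives the first claim. In the quadratic case, the set where $u$, $x$ and $e$ vanish is a single point, which attracts every solution. ∎

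### B. Local realisations

**Proposition 7.**

1. *If the active constraints are affine, then $s_{4r+4}\le\sigma_r(A)$.*
2. *If $S$ is a tearing set of depth $D$ for $A(z)$, with the same levels and pivots for all $z$ near $z^\star$, then $s_{4D+3}\le|S|$.*

*When $f$ is separable, these solvers read all data and all states only within the stated radius.*

*Proof.* For Claim 1, let $C$ attain $\sigma_r$. Put $M=\sum uu^\top$, summed over an $r$-local basis of $C$. Choose basis vectors $u_1,\dots,u_s$ whose images form a basis of $AC$, and set $E=[Au_1\ \cdots\ Au_s]$ and $B=E^\top A$. As $E^\top$ is injective on $AC$, (2) holds.

Place $w_k$ at the centre of a ball of radius $r$ supporting $u_k$. Then $M$ couples vertices at distance at most $2r$, and $B$ at distance at most $r+2$. Hence (3) has radius $4r+4$. Its linearisation is Hurwitz by Proposition 6.

For Claim 2, let $C(z)=\ker A_{I\setminus S}(z)$. The pivots are distinct and give an invertible triangular submatrix of $A_{I\setminus S}(z)$. For each non-pivot column $j$, start from $e_j$ and use the pivots to cancel the rows outside $S$, from the highest level to the lowest. This produces a vector of $C(z)$ supported in $B(j,2D)$. These vectors form a $C^1$ basis of $C(z)$.

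Define $M(z)$ from this basis as before. Use (3) with $B=A_S(z)$ and with the correction term $A(z)^\top g_I(z)$. The radius is at most $4D+3$, and $(z^\star(c),\lambda_S^\star(c))$ is an equilibrium. Since $M(z)A_{I\setminus S}(z)^\top=0$,
$$v=M(z)\left[\nabla\varphi+A_S(z)^\top w+A_{I\setminus S}(z)^\top\lambda^\star_{I\setminus S}\right].$$
The bracket vanishes at the equilibrium. The linearisation is therefore (3) for a quadratic cost with the Hessian of the Lagrangian, and Proposition 6 applies. ∎

## IV. Dimension Analysis

We state the main results first, and prove them in Section IV-E.

**Theorem 8.** *Under Assumption 1, $s_r\ge\sigma_r(A)$. If the active constraints are affine, then*
$$s_{4r+4}\le\sigma_r(A)\le s_r.$$

The second result requires every group of constraints to involve a surplus of variables.

**Assumption 9.** $A_{ij}\ne0$ on every edge $ij$ with $i\in I$. There is $\eta>0$ such that $|N(U)|\ge(1+\eta)|U|$ for all $U\subseteq I$.

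**Theorem 10.** *Let Assumptions 1 and 9 hold. Suppose that deleting a set $R$ of constraints from $G$ leaves no cycle shorter than $\ell$, and put $L=\Delta^{r+3}$. Then $s_{4D+3}\le\tau_D(A)$ for every $D$, and*
$$
s_r\ \ge\ \tau_{L^3}(A)-\Big(1+\frac1\eta\Big)\Big(\frac{16Lq}{\ell}+L^2|R|\Big). \tag{4}
$$

Consider a sequence of problems with fixed $\Delta,\eta$ and $q\to\infty$. Call it *locally tree-like* if for each $\ell$ one can take $|R|=o(q)$. For such a sequence, Theorem 10 gives
$$
\lim_{r\to\infty}\liminf_{q\to\infty}\frac{s_r}{q}=\lim_{D\to\infty}\liminf_{q\to\infty}\frac{\tau_D(A)}q .
$$
The right-hand side depends only on the sparsity pattern. No uniform bound on gains, convergence rates or condition numbers is assumed.

### A. From dynamics to locally spanned subspaces

The idea is that a perturbation of $c$ which no single equation can detect cannot move the optimum.

**Proposition 11.** *An $r$-local solver with $s$ auxiliary states satisfies $s\ge\sigma_r(A)$.*

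*Proof.* For small $\mu\in\mathbb R^I$, the cost vector $A^\top\mu$ only shifts the multipliers, so $z^\star(A^\top\mu)=z^\star$. By Rademacher's theorem, $\mu\mapsto w^\star(A^\top\mu)$ is differentiable at some small $\mu_0$. Denote its derivative by $W$, and put $c_0=A^\top\mu_0$ and $\xi_0=\xi^\star(c_0)$. Define
$$C_o=\{u:\ \operatorname{supp}u\subseteq B(o,r),\ Au\perp\ker W\},\qquad C=\sum_oC_o .$$
Then $\dim AC\le\operatorname{rank}W\le s$. It remains to prove $\ker A\subseteq C$, or equivalently $C^\perp\subseteq\operatorname{range}A^\top$.

Let $\bar c\perp C$. On the coordinates in $B(o,r)$, the space $C_o$ is the orthogonal complement of the restriction of $A^\top\ker W$. Hence $\bar c$ agrees on that ball with $A^\top\mu_o$ for some $\mu_o\in\ker W$.

Put $c_{o,\epsilon}=c_0+\epsilon A^\top\mu_o$. Then $\xi^\star(c_{o,\epsilon})=\xi_0+o(\epsilon)$. Locality and Lipschitz continuity give
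$$F_k(\xi_0,c_0+\epsilon\bar c)=F_k(\xi_0,c_{o_k,\epsilon})=o(\epsilon)\quad\text{for every }k.$$
Start the system at $\xi_0$ with cost vector $c_0+\epsilon\bar c$. By Grönwall's inequality, $z(T)=z^\star+o(\epsilon)$ for each fixed $T$. Conditions 2 and 3 of Definition 2 then yield
$$|z^\star(c_0+\epsilon\bar c)-z^\star|\le o(\epsilon)+K'e^{-\alpha T}\epsilon,$$
with $K'$ independent of $T$. Divide by $\epsilon$, let $\epsilon\downarrow0$, and then let $T\to\infty$. We obtain $Dz^\star(c_0)\bar c=0$. Differentiating the stationarity condition now gives $\bar c\in\operatorname{range}A^\top$. ∎

### B. Conserved bilinear currents

The next lemma is a version of the scaling theorems of Barthe [14] and Forster [15]; see [16] for subspaces. Scaling was used to bound the rank of sparse matrices in [17]. We include a proof of the form that we need.

**Lemma 12.** *Let $\pi_e$ be finitely many linear maps on a finite-dimensional real space $X$, and let $\kappa>0$. There are a subspace $X'$ of codimension at most $\kappa^{-1}\sum_e\operatorname{rank}\pi_e$ and an inner product on $X'$ such that*
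$$\sum_e|\Pi_ex|^2\le2\kappa|x|^2\qquad(x\in X').$$
*Here $\Pi_e$ is the orthogonal projector of $X'$ with kernel $X'\cap\ker\pi_e$.*

*Proof.* Let $E_e\subseteq X^*$ be the annihilator of $\ker\pi_e$. Choose a subspace $E\subseteq X^*$ maximising $\sum_e\dim(E\cap E_e)-\kappa\dim E$, and let $X'$ be its annihilator. Comparison with the zero subspace gives the codimension bound.

Identify $X'^*=X^*/E$ with $\mathbb R^k$, and let $E_e'$ be the image of $E_e$. By maximality,
$$\sum_e\dim(E'\cap E'_e)\le\kappa\dim E'\quad\text{for all subspaces }E'\subseteq\mathbb R^k. \tag{5}$$
Let the columns of $Q_e$ be a basis of $E_e'$. On positive definite matrices, define
$$\psi(\Sigma)=\sum_e\log\det(Q_e^\top\Sigma Q_e)-2\kappa\log\det\Sigma+\operatorname{tr}\Sigma.$$

We show that $\psi$ attains its minimum. Take a sequence leaving every compact subset of the positive definite cone, with eigenvalues $t_1\le\dots\le t_k$. Pass to a subsequence whose orthonormal eigenbases converge to $b_1,\dots,b_k$. Let $T_e$ be the set of indices $j$ at which $\dim(E_e'\cap\operatorname{span}(b_1,\dots,b_j))$ increases. In the limiting basis, the minor of $Q_e$ with rows $T_e$ is nonzero. By the Cauchy–Binet formula, eventually
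$$\det(Q_e^\top\Sigma Q_e)\ge\text{const}\cdot\prod_{j\in T_e}t_j$$
with a positive constant.

Put $n_j=|\{e:j\in T_e\}|$. By (5), $n_1+\dots+n_j\le\kappa j$. The numbers $\omega_j=\max(0,-\log t_j)$ are nonincreasing, so summation by parts gives $\sum n_j\omega_j\le\kappa\sum\omega_j$. Therefore
$$\psi\ge\kappa\sum_j\omega_j+\sum_j(t_j-2\kappa\log^+t_j)-\text{const}\longrightarrow\infty .$$

At a minimiser,
$$\sum_e\Sigma^{1/2}Q_e(Q_e^\top\Sigma Q_e)^{-1}Q_e^\top\Sigma^{1/2}=2\kappa\,\mathrm{Id}-\Sigma.$$
Thus, in the inner product $\Sigma$ on $X'^*$, the projectors onto the $E_e'$ sum to at most $2\kappa\,\mathrm{Id}$. Take the dual inner product on $X'$. ∎

A *circulation* is an antisymmetric function on directed edges whose sum out of each vertex is zero.

**Lemma 13.** *Let $G$ have girth at least $\ell$. Let $X',Y'$ be Euclidean spaces with orthogonal projectors $\Pi_e,\Pi_e'$, indexed by the edges, such that each family sums to at most $(\ell/2)\mathrm{Id}$. Let $J_e$ be bilinear forms with $J_e(x,y)=J_e(\Pi_ex,\Pi_e'y)$. If $J(x,y)$ is a circulation for all $x,y$, then $J=0$.*

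*Proof.* Let $\mu$ be the maximum of $|J_e(x,y)|$ over edges and unit vectors, and fix maximising $x,y$. A circulation is a nonnegative combination of cycles oriented in agreement with its signs. Each has at least $\ell$ edges, so
$$\ell\mu\le\sum_e|J_e(x,y)|\le\mu\sum_e|\Pi_ex|\,|\Pi'_ey|\le\ell\mu/2 .$$
Hence $\mu=0$. ∎

### C. Local generators

In this subsection and the next, $G$ has girth at least $\ell\ge8L$, and $\rho=r+2$. Balls of radius $\rho$ are then trees with at most $L$ vertices. At most $L$ edges have an endpoint within distance $\rho-1$ of a given vertex.

A *label* is a pair $\beta=(o,k)$ with centre $o$ and radius $0\le k\le\rho$. We require $k$ to be even if $o$ is a constraint and odd if $o$ is a variable. Let $X_\beta$ be the space of vectors in $\mathbb R^I$ supported in $B(o,k)$. Write $(o',k')\preceq(o,k)$ if $d(o,o')+k'\le k$. For $k\ge1$, the *children* of $(o,k)$ are the labels $(o',k-1)$ with $o'$ adjacent to $o$.

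If $o$ is isolated, then $X_\beta=0$. Otherwise, bipartiteness and the girth give two facts:

- Every label strictly below $\beta$ is below a child of $\beta$.
- A constraint in $B(o,k)$ either lies in $B(o,k-2)$, or is at distance $k$ from $o$. In the latter case, if $k\ge1$, it lies in the ball of exactly one child.

A basis of $V\subseteq\mathbb R^I$ may need distant basis vectors to express a local vector. The next proposition shows that a slightly larger family avoids this. It is in the spirit of Lück's approximation theorem [18], but holds uniformly for arbitrary real coefficients.

**Proposition 14.** *For every subspace $V\subseteq\mathbb R^I$, there is a family $\mathcal W$ of labelled vectors $h\in X_{\beta(h)}$ such that*
$$|\mathcal W|\le\dim V+16Lq/\ell,$$
*and, for every label $\beta$, the members with labels $\preceq\beta$ span a space containing $V\cap X_\beta$.*

*Proof.* Put $\kappa=\ell/4$ and $\theta=L/\kappa\le1/2$. Apply Lemma 12 to $V^\perp$, with $\pi_e$ the restriction to the constraints within distance $\rho-1$ of an endpoint of $e$. The ranks sum to at most $Lq$. We obtain $X'\subseteq V^\perp$ such that $V'=(X')^\perp$ contains $V$ and $\dim V'\le\dim V+\theta q$. These orthogonal complements refer to the standard inner product of $\mathbb R^I$.

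For each label $\beta$, choose vectors that form a basis of $V'\cap X_\beta$ modulo
$$\sum_{\beta'\text{ child of }\beta}V'\cap X_{\beta'},$$
and give them the label $\beta$. Let $\mathcal W$ be the resulting family. The spanning property follows by induction on the radius.

To bound $|\mathcal W|$, consider the space of relations
$$Y=\Big\{y\in\mathbb R^{\mathcal W}:\sum_hy_hh=0\Big\}.$$
Apply Lemma 12 to $Y$, restricting to the members whose centre is within distance $\rho-1$ of an endpoint of $e$. This gives $Y'\subseteq Y$ of codimension at most $\theta|\mathcal W|$. We claim that $Y'=0$.

*A conserved current.* Let $h$ have label $(o_h,k_h)$, and root the tree $B(o_h,k_h)$ at $o_h$. For an edge $o\to o'$ of this tree pointing away from the root, let $h^{oo'}$ be the restriction of $h$ to the subtree rooted at $o'$. Put $h^{o'o}=-h^{oo'}$, and use zero on all other edges. At every vertex $o$,
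$$\sum_{o'\sim o}h^{oo'}=\mathbf 1_{o=o_h}\,h-h(o)e_o,$$
where the last term is absent if $o\notin I$. For $y\in Y$, put $u_{oo'}(y)=\sum_hy_hh^{oo'}$. Since $\sum_hy_hh(o)=0$,
$$\sum_{o'\sim o}u_{oo'}(y)=\sum_{h:\,o_h=o}y_hh\ \in V'. \tag{6}$$
Thus $J_{oo'}(x,y)=x^\top u_{oo'}(y)$ is a circulation for $x\in X'$ and $y\in Y'$. On each edge, it depends on $x$ and $y$ only through the restrictions used above. Lemma 13 gives $J=0$, that is,
$$u_{oo'}(y)\in V'\quad\text{for all }y\in Y'\text{ and all edges }oo'. \tag{7}$$

*No relation survives.* Suppose that $0\ne y\in Y'$. Among the members with $y_h\ne0$, choose one whose label $\beta=(o,k)$ has maximal radius. Members of radius zero are independent, so $k\ge1$.

Each term of $u_{oo'}(y)$ is supported within distance $k-1$ of $o'$ or of $o$. In the second case, parity places it within distance $k-2$ of $o$, and hence within $k-1$ of $o'$. By (7),
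$$u_{oo'}(y)\in V'\cap X_{(o',k-1)}.$$
Members with centre $o$ and radius less than $k$ also lie in these spaces. Then (6) makes the members with label $\beta$ dependent modulo the children of $\beta$, contrary to their choice.

Hence $\dim Y\le\theta|\mathcal W|$, so $(1-\theta)|\mathcal W|\le\dim V'\le\dim V+\theta q$. As $\dim V\le q$ and $\theta\le1/2$, this gives $|\mathcal W|\le\dim V+4\theta q$. ∎

### D. Reduction to back-substitution

We now shrink the generators until they become single multipliers. The shrinking move is a finite version of Cohn's weak algorithm [19], in the geometric form due to Hog-Angeloni [20]; see also [21]. We add an accounting of relations and pivots.

**Proposition 15.** *Let $C\subseteq\mathbb R^n$ be spanned by $r$-local vectors, and let $\mathcal W$ have the spanning property of Proposition 14 for $V=AC$. Then there is $U\subseteq I$ with*
$$
\tau_{L^3}(A)\le|\mathcal W|+|U|,\qquad \dim C\le n-q+|\mathcal W|-\big(|N(U)|-|U|\big). \tag{8}
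$$

*Proof.* On $\mathbb R^n\oplus\mathbb R^{\mathcal W}$, define the *value* $\partial(u,y)=Au+\sum_hy_hh$. We maintain a basis of this space. Each element is either *retired*, with value zero, or *live*, with a label $\beta$ and value in $X_\beta$. Initially, all standard basis vectors are live: $e_j$ has label $(j,1)$, and $e_h$ has label $\beta(h)$.

A *move at $\beta$* uses a combination $\zeta$ of live elements with labels $\preceq\beta$, in which an element labelled exactly $\beta$ occurs. The move is allowed if $\partial\zeta=0$, or if $\partial\zeta\in X_{\beta'}$ for a child $\beta'$. It replaces one occurring element labelled $\beta$ by $\zeta$. The new element is retired if $\partial\zeta=0$, and is labelled $\beta'$ otherwise. Whenever possible, we replace an element descended from $\mathcal W$.

Only finitely many moves can occur, since each retires an element or reduces a radius. For each fixed label $\beta_0$, the span of the retired elements and the live elements with labels $\preceq\beta_0$ never decreases.

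*Step 1: local independence.* Suppose that no move is allowed at any label $\preceq\beta=(o,k)$. We show by induction on $k$ that:

- (a) the live elements with labels $\preceq\beta$ have independent values;
- (b) if a combination $\zeta$ of them has value in $X_{\beta'}$ for a child $\beta'$, then only labels $\preceq\beta'$ occur in $\zeta$.

This is immediate if $k=0$ or $o$ is isolated. Otherwise, consider $\zeta$ as in (b). No element labelled $\beta$ occurs, since that would allow a move. Split $\zeta$ into parts $\zeta_{\beta''}$ by assigning each term to a child above its label, using $\beta'$ whenever possible.

Let $\beta''\ne\beta'$. At a constraint in the ball of $\beta''$ at distance $k$ from $o$, both $\partial\zeta$ and the values of all other parts vanish. Hence so does $\partial\zeta_{\beta''}$.

If $k=1$, this gives $\partial\zeta_{\beta''}=0$, and so $\zeta_{\beta''}=0$ by (a) for $\beta''$. If $k\ge2$, it gives $\partial\zeta_{\beta''}\in X_{(o,k-2)}$. The label $(o,k-2)$ is a child of both $\beta''$ and $\beta'$. By (b) for $\beta''$, all terms of $\zeta_{\beta''}$ have labels $\preceq\beta'$, so again $\zeta_{\beta''}=0$.

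This proves (b). Claim (a) follows from (b) and from (a) for a child.

*Step 2: the schedule.* For each vertex $o$, let $\beta_o$ be the label with centre $o$ and radius $r+1$ or $r+2$. Colour the vertices with at most $L^2$ colours so that distinct vertices of the same colour are more than $2\rho$ apart. Visit the vertices one colour at a time. At $o$, make moves at labels $\preceq\beta_o$ until none is allowed.

Let $u\in C$ be supported in $B(o,r)$. By the spanning property, there is $y$ such that $\partial(u,y)=0$ and $(u,y)$ is a combination of initial elements with labels $\preceq\beta_o$. After the visit to $o$, Step 1 shows that $(u,y)$ is a combination of retired elements. Such vectors $u$ span $C$, so at least $\dim C$ elements are eventually retired.

*Step 3: counting.* Call $i\in I$ *known* if a live element labelled $(i,0)$ has nonzero value. A known constraint stays known, since retiring such an element requires another one. Let $U$ be the set of constraints that never become known.

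Suppose that an initial element $e_j$ is replaced. All other elements labelled $(j,1)$ descend from $\mathcal W$, so by our preference rule none of them occurs in the move. Thus $\partial\zeta$ is a nonzero multiple of $a_j$ plus a vector supported on known constraints. Also, $\partial\zeta$ has at most one nonzero entry. Hence at most one constraint in the support of $a_j$ was unknown, and it becomes known.

Consequently, the elements $e_j$ with $j\in N(U)$ remain live to the end. There are also at least $q-|U|$ live elements of radius zero. The basis has $n+|\mathcal W|$ elements, so Step 2 gives the second inequality in (8).

*Step 4: the tearing set.* Let $S_0$ consist of the constraints first made known by a member of $\mathcal W$ or a descendant of one. Each line of descent reaches radius zero at most once, so $|S_0|\le|\mathcal W|$.

Every other known constraint $i$ became known through the replacement of some $e_j$, when the rest of $\operatorname{supp}a_j$ was already known. Take $j$ as the pivot of $i$. If this happened during the visit to $o$, then $\operatorname{supp}a_j\subseteq B(o,\rho)$. Balls of one colour are disjoint and contain at most $L$ constraints each. Each colour therefore needs at most $L$ levels, and $S_0\cup U$ is a tearing set of depth $L^3$. ∎

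### E. Proofs of Theorems 8 and 10

*Proof of Theorem 8.* Combine Propositions 7.1 and 11. ∎

*Proof of Theorem 10.* By Assumption 9, the support of $A(z)$ is constant near $z^\star$. The upper bound is therefore Proposition 7.2. For (4), we may assume $\ell\ge8L$, since otherwise its right-hand side is nonpositive.

Let $C$ attain $\sigma_r(A)$. Delete $R$ to obtain a graph $G'$ and a matrix $A'$ with $q'\ge q-|R|$ rows. Put
$$C'=C+\operatorname{span}\{e_j:d(j,R)\le2r\},\qquad \nu=\dim A'C'.$$
A ball of radius $r$ in $G$ either is also a ball in $G'$, or lies within distance $2r$ of $R$. Thus $C'$ is spanned by vectors that are $r$-local in $G'$. Proposition 11 and the inclusion $\ker A\subseteq C'\cap\ker A'$ give
$$\nu\le s_r+\Delta^{2r+1}|R|,\qquad \dim C'\ge n-q+\nu .$$

Apply Propositions 14 and 15 to $A'$ and $C'$, so that $|\mathcal W|\le\nu+16Lq/\ell$. The second inequality in (8) and Assumption 9 yield
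$$\eta|U|\le|\mathcal W|-\nu+|R|\le16Lq/\ell+|R|.$$
Adding $R\cap I$ to a tearing set for $A'$ gives one for $A$. Hence
$$\tau_{L^3}(A)\le|\mathcal W|+|U|+|R|\le\nu+\Big(1+\frac1\eta\Big)\Big(\frac{16Lq}\ell+|R|\Big).$$
Since $\Delta^{2r+1}+1\le L^2$, (4) follows. ∎

## V. Applications

### A. Random sparse problems

For typical sparse constraints, the dimension of the primal-dual dynamics is almost minimal.

**Corollary 16.** *Fix $\varepsilon\in(0,1)$ and an integer $k\ge48/\varepsilon^2$. Let $G$ be a uniformly random bipartite graph with $q$ constraints of degree $2k$ and $n=2q$ variables of degree $k$. With probability tending to one as $q\to\infty$, the following holds. For every problem (1) with network $G$ that satisfies Assumption 1, with all $q=m+p$ constraints active and $A_{ij}\neq0$ on every edge, every $r$-local solver with*
$$r\le\tfrac12\log_{2k}\log q-3$$
*has dimension at least*
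$$n+(1-\varepsilon)(m+p).$$

*Proof.* Counting edges gives $|N(U)|\ge2|U|$, so $\eta=1$. We work in the bipartite configuration model, which is simple with probability bounded away from zero [22].

Put $t=\lceil\varepsilon q/4\rceil$. Given $t$ constraints and $t$ variables, the probability that no edge joins them is at most
$$\Big(1-\frac t{2q}\Big)^{2kt}\le e^{-k\varepsilon^2q/16}\le e^{-3q}.$$
There are at most $2^{3q}$ such pairs of sets. With high probability, every pair is therefore joined by an edge.

Suppose that a tearing set omits at least $2t$ constraints, and order these by level. The pivots of the first $t$ are not adjacent to the last $t$, a contradiction. Thus $\tau_D\ge(1-\varepsilon/2)q-2$ for every $D$.

Take $\Delta=2k$ and $\ell=\lfloor\frac12\log_\Delta q\rfloor$. For $2j<\ell$, the expected number of cycles of length $2j$ is at most $(1+o(1))(2k^2)^j$. These sum to $O(\sqrt q)$. By Markov's inequality, with high probability all such cycles are destroyed by deleting $q^{3/4}$ constraints. Since $L\le\sqrt{\log q}$, the error in (4) is $o(q)$. ∎

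By Hall's theorem, a generic matrix supported on $G$ has full row rank. The corollary therefore applies already to minimising $\frac12|z|^2+c^\top z$ subject to $Az=b$.

### B. Planar networks and consensus

**Corollary 17.** *Let $G$ have $N$ vertices and bounded degree. Then $\sigma_r(A)=O(q\log N/r)$. If $G$ excludes a fixed minor, then $\sigma_r(A)=O(q/r)$, and this order is attained by paths.*

*Proof.* There is a random partition of the vertices into sets of diameter at most $r$ in $G$ that cuts each edge with probability at most $\chi/r$. One can take $\chi=O(\log N)$ in general [23], and $\chi=O(1)$ when a fixed minor is excluded [24].

Let $S$ be the set of active constraints incident to a cut edge. For some partition, $|S|\le\Delta\chi q/r$. The space $C=\ker A_{I\setminus S}$ splits over the parts, so it is spanned by $r$-local vectors. It contains $\ker A$, and $\dim AC\le|S|$.

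For the path constraints $z_j=z_{j+1}$, any admissible $C$ contains the all-ones vector. An $r$-local vector has at most $r+1$ nonzero entries, so $\dim C\ge n/(r+1)$. Hence $\sigma_r\ge n/(r+1)-1$. ∎

By Theorem 8, the same orders hold for $s_r$ when the constraints are affine. For linear equalities, the resulting dynamics converge globally to the KKT set for the nonconvex costs of Proposition 6.

### C. Energy-efficient buildings

In the building model of [1], the cost is separable. The mass flow into each controlled zone appears only in the heat balance of that zone, with a nonzero coefficient. Consider a solution satisfying Assumption 1 at which the inequality constraints are inactive. The balances of the $n_2$ uncontrolled zones form a tearing set of depth one, with the mass flows as pivots.

Proposition 7.2 gives a distributed solver of radius $7$ with $n_2$ auxiliary states, however many zones are controlled. If all zones are controlled, the dimension $n$ of [1] is retained.

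## VI. Conclusion

Whether multipliers can be eliminated from a distributed dynamics depends on the structure of the constraints. For affine constraints, complete elimination is possible exactly when their kernel is locally spanned, up to a constant factor in the radius. On locally tree-like networks, back-substitution is asymptotically the only source of savings, and on typical networks of large bounded degree it saves almost nothing.

Two questions remain open:

- Corollary 16 covers radii up to order $\log\log N$, while Corollary 17 guarantees savings only from order $\log N$. The intermediate range is not settled here.
- The lower bounds use exponential convergence and Lipschitz dependence on the data. We do not know whether dynamics with slower convergence can have smaller dimension.
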